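\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst,cite}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sh}{\mathbb{S}_h}
\newcommand{\Ih}{\mathcal{I}_h}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks
\begin{document}
\title{\bf Locking and contrast-dependent error estimates for stable generalized finite elements in parabolic interface optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the accuracy of the linear stable generalized finite element method (SGFEM) depends on the ratio $\kappa$ of the diffusion coefficients. For a smooth closed interface in the plane and uniform non-obtuse meshes, we show that the method locks. Put $\ell=\min\{1,\sqrt{\kappa}\,h\}$. For $\kappa$ above a fixed constant and $L^2$ sources, the worst-case elliptic error has the exact order $(h\ell)^{1/2}$ in energy and $h\ell$ in $L^2$. For parabolic problems with control on the interface, zero initial state and a target that is regular in time, we prove fully discrete estimates that are explicit in $\kappa$. If the large coefficient lies outside the interface, the control is unconstrained, $\Delta t\le h^2$ and $\kappa_0\le\kappa\le c_0h^{-2}$, then the worst-case control error, measured on the natural scale of the control, has the exact order $\ell^{3/2}$. It does not tend to zero when $\kappa=c_0h^{-2}$. We also give a modified enrichment, with the same number of functions, whose elliptic energy and $L^2$ errors are optimal uniformly in $\kappa$.
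\end{abstract}

\section{Introduction}
This paper concerns the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}\ \frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Gamma u^2\,ds\,dt,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(\beta\nabla y)=f&\text{in }(\Omega\setminus\Gamma)\times(0,T),\\
{[y]_\Gamma}=0,\quad[\beta\partial_{\mathbf n}y]_\Gamma=u&\text{on }\Gamma\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=0&\text{in }\Omega .
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a convex polygon, and $\Gamma\subset\Omega$ is a smooth Jordan curve with interior $\Omega^-$ and exterior $\Omega^+$. The normal $\mathbf n$ points into $\Omega^+$, and $[v]_\Gamma=v^--v^+$. The coefficient takes constant values $\beta^\pm$ on $\Omega^\pm$. We write
\[
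\beta=1\ \text{ in }\Omega_0,\qquad \beta=\kappa\ge1\ \text{ in }\Omega_1,\qquad\{\Omega_0,\Omega_1\}=\{\Omega^-,\Omega^+\},
\]
and call $\kappa$ the contrast. The set $U_{ad}$ consists of the square integrable controls with $u_a\le u\le u_b$, for constants $-\infty\le u_a\le0\le u_b\le\infty$. Throughout we assume that $\alpha\beta^+\ge\alpha_0$ for a fixed $\alpha_0>0$, and that
\begin{equation}\label{data}
f\in L^2(0,T;L^2(\Omega)),\qquad y_d\in H^1(0,T;L^2(\Omega)),\qquad y_d(T)\in H_0^1(\Omega).
\end{equation}

The SGFEM of Babu\v ska and Banerjee \cite{BB} treats the interface on an unfitted mesh. It adds to the linear elements the products $\phi_i(D-\Ih D)$ of hat functions with the interpolation error of a distance function $D$. A closely related enrichment appears in \cite{Moes}. The method is conforming and has no penalty parameter. Its convergence and conditioning are studied in \cite{KBB,BBK}, a one-sided distance function is used in \cite{Zhu}, and a high-order version is given in \cite{Ho}. Zhang, Zhao and Hou \cite{ZZH} apply it to \eqref{cost}--\eqref{state}, with backward Euler time stepping and variational discretization \cite{Hinze}. They prove the order $\Delta t^{3/4}+h^{3/2}$ for fixed coefficients.

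The computations in \cite{ZZH} contain an unexplained asymmetry. When the coefficient inside a circle is raised from $10$ to $1000$, the state error changes by less than one percent. When the coefficient outside is raised instead, the error grows five- to eightfold, and its observed order climbs to $2.48$. This suggests asking how the error of the SGFEM depends on $\kappa$. Contrast-independent bounds are known for multiscale, immersed and Nitsche-type methods \cite{CGH,GSS,BGSS}, and it is known that imposing constraints on enriched interfaces by multipliers or penalties can cause difficulties \cite{SDL}. As far as we know, the question has not been addressed for the SGFEM.

We show that the method locks, in the sense of \cite{BS}. It resolves the jump of the normal derivative along $\Gamma$ only down to the length
\begin{equation}\label{ell}
\ell=\min\{1,\sqrt\kappa\,h\}.
\end{equation}
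The reason is that $\phi_i\Ih D$ is quadratic on a cut element. Unless the enrichment coefficients are constant along $\Gamma$, the linear elements cannot cancel these terms in $\Omega_1$, where energy is weighted by $\kappa$. On uniform non-obtuse meshes, and for both one-sided and two-sided distance functions, we prove the following.
\begin{enumerate}
\item The elliptic energy error is bounded above and below, up to the usual $O(h)$ term, by $K$-functionals of the normal derivative jump (Theorem \ref{two}). For $L^2$ sources and $\kappa\ge\kappa_0$, the worst-case error has the exact order $\min\{\kappa^{1/4}h,h^{1/2}\}$ in energy and $\min\{\kappa^{1/2}h^2,h\}$ in $L^2$ (Theorems \ref{upper} and \ref{sharp}).
\item For a smooth nondegenerate jump, the computed flux diverges in $L^2$ when $h\to0$ and $\kappa h^{3/2}\to\infty$, although the exact flux stays bounded (Theorem \ref{smooth}).
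\item The optimal state and adjoint state have errors $O(\Delta t+h\ell+\kappa^{-1/4}h^{3/2})$. If $\beta^+=\kappa\le h^{-2}$, the scaled control $\alpha\kappa\bar u$ is bounded and has error $O(\Delta t+\ell^{3/2})$ (Theorem \ref{main}). For $\kappa\ge\kappa_0$ and $\Delta t\le h^2$, the state error can be as large as $ch\ell$. If also the control is unconstrained and $\beta^+=\kappa\le c_0h^{-2}$, the scaled control error can be as large as $c\ell^{3/2}$ (Theorem \ref{mainlow}).
\item Adding suitable edge bubbles to each enrichment function gives elliptic errors $O(h)$ in energy and $O(h^2)$ in $L^2$, uniformly in $\kappa$ (Theorem \ref{upper}). We do not analyze the conditioning of this modified basis.
\end{enumerate}

Section 2 contains the optimality system and regularity bounds that are uniform in $\kappa$. Section 3 introduces the discretization and proves the elliptic results. Section 4 treats the control problem, and Section 5 returns to the example of \cite{ZZH}.

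\section{Optimality system and uniform regularity}
We write $\|\cdot\|_{k,B}$ and $|\cdot|_{k,B}$ for the norm and seminorm of $H^k(B)$. We abbreviate $\|\cdot\|_B=\|\cdot\|_{0,B}$ and $\|\cdot\|=\|\cdot\|_\Omega$. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Positive constants $C,c$ never depend on $\kappa$, $\alpha$, $h$, $\Delta t$ or the data.

The space $V=H_0^1(\Omega)$ carries the norm $\|v\|_a=a(v,v)^{1/2}$, where $a(v,w)=(\beta\nabla v,\nabla w)$, and $V'$ carries the dual norm. The Poincar\'e inequality and the trace inequality on $\Omega^+$ give
\begin{equation}\label{trace}
\|v\|+(\beta^+)^{1/2}\|v\|_\Gamma\le C\|v\|_a\qquad\forall v\in V.
\end{equation}
Let $A:V\to V'$ be the operator of $a$. Define $GF,G_\Gamma\mu\in V$ by $a(GF,v)=(F,v)$ and $a(G_\Gamma\mu,v)=\langle\mu,v\rangle$ for all $v\in V$. On the space $\X$ of functions in $V$ that are $H^2$ on both subdomains, we use
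\[
\|w\|_\X=\|w\|_{2,\Omega_0}+\|w\|_{2,\Omega_1},\qquad N(w)=\|w\|_\X+\sqrt\kappa\,\|\nabla w\|_{1,\Omega_1}.
\]
Estimates of the following type are due to \cite{HZ,CGH}. We include the short argument for the form we need.

\begin{lem}\label{reg}
Let $F\in L^2(\Omega)$ and $\mu\in H^{1/2}(\Gamma)$. Then $w=GF+G_\Gamma\mu$ belongs to $\X$, and
\begin{align*}
\kappa\|\nabla w\|_{1,\Omega_1}&\le C(\|F\|+\|\mu\|_{1/2,\Gamma}),\\
\|w\|_\X&\le C\big(\|F\|+\kappa^{-1}\|\mu\|_{1/2,\Gamma}+\|\mu\|_\Gamma/\beta^+\big).
\end{align*}
In particular, $N(GF)+\beta^+\|GF\|_\Gamma\le C\|F\|$.
\end{lem}
\begin{proof}
For each $\kappa$, the map $w\mapsto(F,\mu)$ is an isomorphism from $\X$ onto $L^2(\Omega)\times H^{1/2}(\Gamma)$; see \cite{CZ}. It depends continuously on $\kappa$, so the estimates hold on every bounded range of $\kappa$.

Put $Z=\|\nabla w\|_{1,\Omega_1}$. Regularity for the Dirichlet problem in $\Omega_0$ gives $\|w\|_\X\le C(\|F\|+Z+\|w\|_{\Omega_1})$. If $\Omega_1=\Omega^+$, then $\|w\|_{\Omega_1}\le CZ$. Otherwise $\beta^+=1$ and $\|w\|_{\Omega_1}\le C\|w\|_a\le C(\|F\|+\|\mu\|_\Gamma)$. In both cases
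\[
\|w\|_\X\le C(\|F\|+Z+\|\mu\|_\Gamma/\beta^+).
\]
Regularity in $\Omega_1$ with Neumann data on $\Gamma$ gives $\kappa Z\le C(\|F\|+\|\mu\|_{1/2,\Gamma}+\|w\|_\X)$. We insert the previous bound and, for large $\kappa$, absorb the term $CZ$.
\end{proof}

We also use the standard energy estimates for $z_t+Az=g_1+g_2$, $z(0)=z_0$:
\begin{align}
\|z\|_{L^2(V)}+\|z_t\|_{L^2(V')}+\max_t\|z\|&\le C\big(\|g_1+g_2\|_{L^2(V')}+\|z_0\|\big),\label{P1}\\
\|z_t\|_Q+\max_t\|z\|_a&\le C\big(\|g_1\|_Q+\|g_2\|_{H^1(V')}+\|z_0\|_a\big).\label{P2}
\end{align}
The first follows by testing with $z$. The second follows by subtracting $A^{-1}g_2$ and testing with the time derivative. By \eqref{trace}, the constants do not depend on $\kappa$.

Problem \eqref{cost}--\eqref{state} has a unique solution $(\bar u,\bar y)$. With the adjoint state $\bar p$, it is characterized by \eqref{state} and
\begin{equation}\label{opt}
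-\bar p_t+A\bar p=\bar y-y_d,\quad\bar p(T)=0,\qquad
\bar u=\max\{u_a,\min\{u_b,-\bar p|_\Sigma/\alpha\}\};
\end{equation}
see \cite[Lemma 2.3]{ZZH}. We measure the data by
\[
\D=\|f\|_Q+\|y_d\|_{H^1(0,T;L^2(\Omega))}+\|y_d(T)\|_a .
\]

\begin{lem}\label{regopt}
We have $\alpha\beta^+\|\bar u\|_\Sigma+\|\bar y_t\|_Q+\|A\bar p\|_Q+\|A\bar p_t\|_Q\le C\D$.
\end{lem}
\begin{proof}
Put $\varphi=\bar y-y_d$. Comparison with the cost of $u=0$ gives $\|\varphi\|_Q\le C\D$, so $\|A\bar p\|_Q\le C\D$ by \eqref{P2}. The bound for $\bar u$ follows from $\alpha|\bar u|\le|\bar p|$ and Lemma \ref{reg}. In particular $\|\bar u\|_\Sigma\le C\D$, and \eqref{P1} gives $\|\varphi_t\|_{L^2(V')}+\|\varphi(T)\|\le C\D$.

The function $\bar p_t$ solves the adjoint equation with source $\varphi_t$ and final value $-\varphi(T)$. Hence $\|\bar p\|_{H^1(V)}\le C\D$. Since $\alpha|\bar u_t|\le|\bar p_t|$, two applications of \eqref{trace} give
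\[
\|\bar u\|_{H^1(V')}\le C(\alpha\beta^+)^{-1}\|\bar p\|_{H^1(V)}\le C\D .
\]
Now \eqref{P2} bounds $\|\bar y_t\|_Q$ and $\|\bar y(T)\|_a$. Applied to $\bar p_t$, it then bounds $\|\bar p_{tt}\|_Q$, and thus $\|A\bar p_t\|_Q$.
\end{proof}
The natural scale of the control is therefore $\D/(\alpha\beta^+)$, and we measure its error on this scale.

\section{Discretization of the Control Problem}
\subsection{The enriched spaces and upper bounds}
Let $\mathcal T_h$ be a uniform triangulation of $\Omega$. By this we mean that its closed elements have diameter $h$ and sides parallel to those of one fixed non-obtuse triangle. The usual mesh of right triangles on a square is an example. We always take $h\le h_0\le1$, with $h_0$ independent of $\kappa$. Let $P_i$, $\phi_i$ and $\Ih$ denote the nodes, the hat functions and the linear interpolant. An element is \emph{cut} if it meets $\Gamma$, and $I_{enr}$ indexes the vertices of the cut elements.

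Let $d$ be the signed distance to $\Gamma$, positive in $\Omega_0$. Put $d_+=\max\{d,0\}$, $d_i=d(P_i)$, $D_i=d_+(P_i)$, $\nu=\nabla d$ and $\Gamma_h=\{|d|\le2h\}$. With $\mathbb S_{FEM}\subset V$ the linear finite element space, the SGFEM space is
\[
\Sh=\mathbb S_{FEM}+\operatorname{span}\{\phi_i(E-\Ih E):i\in I_{enr}\},\qquad E=d_++\theta d,\quad\theta\in\{0,-\tfrac12,-1\}.
\]
The value $\theta=-\frac12$ gives the two-sided distance of \cite{KBB,BBK}. The one-sided distance of \cite{ZZH} is supported in $\Omega^+$. It corresponds to $\theta=0$ if $\Omega_1=\Omega^-$, and to $\theta=-1$ if $\Omega_1=\Omega^+$.

The modified space is $\Sh^*=\mathbb S_{FEM}+\operatorname{span}\{\chi_i:i\in I_{enr}\}$, where
\begin{equation}\label{mod}
\chi_i=\phi_i(d_+-\Ih d_+)+\sum_{j\in I_{enr}}(D_j-D_i)\phi_i\phi_j .
\end{equation}
On cut elements $\chi_i=\phi_i(d_+-D_i)$, which is the familiar shifted enrichment \cite{FB}. Higher-order corrections in the neighboring elements go back to \cite{CWB}, and multiplication by a distance function is a classical way to impose Dirichlet conditions \cite{HRW}. What matters in \eqref{mod} is that the sum runs over enriched nodes only.

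For $w\in\X$, choose extensions $w^j\in H^2(\Omega)$ of $w|_{\Omega_j}$ with $\|w^j\|_{2,\Omega}\le C\|w\|_\X$ and $\|\nabla w^1\|_{1,\Omega}\le C\|\nabla w\|_{1,\Omega_1}$. The latter is achieved by subtracting the mean before extending. Put
\[
\psi=w^0-w^1,\qquad\lambda=\lambda(w)=\partial_\nu\psi|_\Gamma,\qquad\text{so that }\|\lambda\|_{1/2,\Gamma}\le C\|w\|_\X .
\]
Primes denote derivatives in arc length. For $\gamma\subset\Gamma$ we define $|q|_{\theta,\gamma}^2=\|q'\|_\gamma^2+\theta^2\|q\|_\gamma^2$ and
\[
\mathcal K_\gamma(\lambda)^2=\inf_{q\in H^1(\gamma)}\big\{\|\lambda-q\|_\gamma^2+\kappa h^2|q|_{\theta,\gamma}^2\big\}.
\]

\begin{lem}\label{interp}
For all $w\in\X$ and $q\in H^1(\Gamma)$ there is $v\in\Sh$ with
\begin{align}
\|\nabla(w-v)\|_{\Omega_1}&\le C\big(h\|\nabla w\|_{1,\Omega_1}+h^{3/2}|q|_{\theta,\Gamma}\big),\label{i1}\\
\|\nabla(w-v)\|_{\Omega_0}&\le C\big(h\|w\|_\X+h^{1/2}\|\lambda-q\|_\Gamma+h^{3/2}\|q'\|_\Gamma\big).\label{i0}
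\end{align}
There is also $v^*\in\Sh^*$ that satisfies \eqref{i0}, and satisfies \eqref{i1} without its last term.
\end{lem}
\begin{proof}
Extend $q$ and $\lambda$ constantly along normals. Put $q_i=q(P_i)$ and $q_h=\sum_{i\in I_{enr}}q_i\phi_i$. For an element $K\subset\Gamma_h$, let $\omega_K$ be the oscillation of $q$ on $K$, and let $\bar q_K=\max_K|q|$. These elements project onto arcs of length $O(h)$ with bounded overlap. Therefore
\begin{equation}\label{osc}
\sum_K\omega_K^2\le Ch\|q'\|_\Gamma^2,\qquad h\sum_K\bar q_K^2\le C\|q\|_{1,\Gamma}^2 .
\end{equation}
Define $z=q_h(d-\Ih d)$ and
\[
b=\sum_{i,j\in I_{enr}}q_i(D_j-D_i)\phi_i\phi_j=\frac12\sum_{i,j\in I_{enr}}(q_i-q_j)(D_j-D_i)\phi_i\phi_j .
\]
Both vanish outside $\Gamma_h$. On $K$ we have $|\nabla b|\le C\omega_K$ and $|\nabla z|\le Ch\bar q_K$, so
\begin{equation}\label{bz}
\|\nabla b\|\le Ch^{3/2}\|q'\|_\Gamma,\qquad\|\nabla z\|\le Ch^{3/2}\|q\|_{1,\Gamma}.
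\end{equation}
On cut elements $b=q_h\Ih d_+-\Ih(q_hd_+)$, and on uncut elements in $\overline\Omega_1$ we have $b=0$.

Let $v_L\in\mathbb S_{FEM}$ take the value $w^1(P_i)+q_iD_i$ at enriched nodes and $w(P_i)$ at the other nodes. Set $v=v_L+q_h(E-\Ih E)$ and $\xi=\psi-q_hd$. Then
\begin{align}
v&=\Ih w^1+q_hd_+-b+\theta z&&\text{on elements meeting }\overline\Omega_1,\label{v1}\\
v&=\Ih w^0-\sum_{i\in I_{enr}}\xi(P_i)\phi_i+(1+\theta)z&&\text{on all other elements}.\label{v0}
\end{align}
Since $d_+=0$ in $\Omega_1$, \eqref{v1} and \eqref{bz} give \eqref{i1}.

On the part of a cut element that lies in $\Omega_0$, we have $w-v=(w^1-\Ih w^1)+\xi+b-\theta z$. As $\nabla\psi=\lambda\nu$ on $\Gamma$, integration along normals gives $\|\nabla\psi-\lambda\nu\|_{\Gamma_h}\le Ch\|w\|_\X$. On a cut element $K$,
\[
\nabla\xi=(\nabla\psi-\lambda\nu)+(\lambda-q)\nu+O(\omega_K),\qquad|\xi|_{2,K}\le|\psi|_{2,K}+C(\omega_K+h\bar q_K).
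\]
Moreover $\xi$ vanishes at a point of $K$. The scaled Sobolev inequality thus gives $\max_K|\xi|\le C(\|\nabla\xi\|_K+h|\xi|_{2,K})$. With \eqref{osc} we obtain
\[
\sum_{K\text{ cut}}\|\nabla\xi\|_K^2+\sum_{i\in I_{enr}}\xi(P_i)^2\le C\big(h^2\|w\|_\X^2+h\|\lambda-q\|_\Gamma^2+h^3\|q\|_{1,\Gamma}^2\big).
\]
Since $\|q\|_\Gamma\le\|\lambda-q\|_\Gamma+C\|w\|_\X$, this and \eqref{bz}--\eqref{v0} prove \eqref{i0}.

Finally, take $\theta=0$ and $v^*=v_L+\sum q_i\chi_i=v+b$. Then $v^*=\Ih w^1$ in $\Omega_1$ by \eqref{v1}, and \eqref{i0} persists by \eqref{bz}.
\end{proof}

Let $V_h$ be $\Sh$ or $\Sh^*$. Let $R_h:V\to V_h$ be the $a$-orthogonal projection, and put $G_h=R_hG$. We set
\begin{equation}\label{rates}
\delta=\begin{cases}h\ell,&V_h=\Sh,\\h^2,&V_h=\Sh^*,\end{cases}
\qquad\varrho=\Big(\frac{h\delta}\kappa\Big)^{1/2},\qquad\sigma=\delta+\beta^+\varrho .
\end{equation}
Note that $h^2\le\delta\le\sqrt\kappa\,h^2$ and $\sigma^2\le C\beta^+\delta$.

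\begin{thm}\label{upper}
For all $\kappa\ge1$, $F\in L^2(\Omega)$ and $\mu\in L^2(\Gamma)$,
\begin{gather}
\|(G-G_h)F\|_a\le C\delta^{1/2}\|F\|,\qquad\|(G-G_h)F\|\le C\delta\|F\|,\label{u1}\\
\beta^+\|(G-G_h)F\|_\Gamma\le C\sigma\|F\|,\qquad\beta^+\|(I-R_h)G_\Gamma\mu\|\le C\sigma\|\mu\|_\Gamma .\label{u2}
\end{gather}
\end{thm}
\begin{proof}
For $0<r\le1$, let $\Pi_r$ truncate Fourier series on $\Gamma$ at the frequency $1/r$. Then
\[
\|\lambda-\Pi_r\lambda\|_\Gamma^2+r^2\|\Pi_r\lambda\|_{1,\Gamma}^2\le Cr\|\lambda\|_{1/2,\Gamma}^2 .
\]
For $\Sh$, use Lemma \ref{interp} with $q=\Pi_\ell\lambda$ if $\kappa h^2\le1$, and with $q=0$ otherwise. For $\Sh^*$, use $q=\Pi_h\lambda$. In all cases
\begin{equation}\label{best}
\|w-R_hw\|_a^2\le C\big(\delta\|w\|_\X^2+\kappa h^2\|\nabla w\|_{1,\Omega_1}^2\big).
\end{equation}
Lemma \ref{reg} and the Aubin--Nitsche argument now give \eqref{u1}.

Split $\mu=\mu_1+\mu_2$ with $\mu_1=\Pi_h\mu$. For $v\in V$,
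\[
|\langle\mu_2,v\rangle|\le Ch^{1/2}\|\mu\|_\Gamma|v|_{1/2,\Gamma}\le Ch^{1/2}\|\mu\|_\Gamma\|\nabla v\|_{\Omega_1}.
\]
Hence $\|G_\Gamma\mu_2\|_a\le C(h/\kappa)^{1/2}\|\mu\|_\Gamma$. To $G_\Gamma\mu_1$ we apply \eqref{best} and Lemma \ref{reg}, with $\|\mu_1\|_{1/2,\Gamma}\le Ch^{-1/2}\|\mu\|_\Gamma$. This gives
\[
\|(I-R_h)G_\Gamma\mu\|_a^2\le C\Big(\frac h\kappa+\frac\delta{\kappa^2h}+\frac\delta{(\beta^+)^2}\Big)\|\mu\|_\Gamma^2 ,
\]
and the middle term is at most $h/\kappa$. Both bounds in \eqref{u2} now follow from \eqref{u1} and
\[
\langle\mu,(G-G_h)F\rangle=a\big((G-G_h)F,(I-R_h)G_\Gamma\mu\big)=(F,(I-R_h)G_\Gamma\mu).\qedhere
\]
\end{proof}

\subsection{Lower bounds for the stable generalized finite element method}
In this subsection $V_h=\Sh$. We call a closed arc $\gamma\subset\Gamma$ \emph{generic} if its curvature has no zero and its tangent is nowhere parallel to a mesh direction. Every smooth closed curve has such an arc, because its tangent turns strictly monotonically on some arc. We fix one, and constants may depend on it.

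If $\eps_0$ and $h_0$ are small, any two vertices of an element within distance $h$ of $\gamma$ satisfy
\begin{equation}\label{gap}
|d_i-d_j|\ge2\eps_0h .
\end{equation}
For $0<\eps\le\eps_0$, let $\G_\eps$ be the set of those elements within distance $h$ of $\gamma$ that have one vertex with $d\ge\eps h$ and one with $d\le-\eps h$. Only constants with a subscript $\eps$ depend on $\eps$, and statements about $\G_\eps$ hold for $h\le h_0(\eps)$.

Each $K\in\G_\eps$ contains discs $B_0\subset\Omega_0$ and $B_1\subset\Omega_1$ of radius $c\eps h$. The segment joining their centers meets $\Gamma$ at a point $x_K$. By convexity, $K$ contains the arc of $\Gamma$ of length $2c\eps h$ centered at $x_K$. Let $\bt_K$ be the unit tangent at $x_K$.

Write $v\in\Sh$ as $v=v_L+q(E-\Ih E)$, with $v_L$ and $q$ continuous and piecewise linear, and put $q_K=q(x_K)$.

\begin{lem}\label{local}
Let $v\in\Sh$, $w\in\X$, $\Lambda=\nu\cdot\nabla\psi$ and $K\in\G_\eps$. Then
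\begin{align}
h^2(|\nabla q|+|\theta q_K|)&\le C_\eps\big(\|\nabla(w-v)\|_{K\cap\Omega_1}+h|w|_{2,K\cap\Omega_1}\big),\label{la}\\
\|\Lambda-q\|_K&\le C_\eps\big(\|\nabla(w-v)\|_K+h\|w^0\|_{2,K}+h\|w^1\|_{2,K}\big),\label{lb}\\
|\bt_K\cdot\nabla q|&\le C_\eps\big(h^{-5/2}\|v\|_{\Gamma\cap K}+h^{-1}\|\nabla v\|_K\big).\label{lc}
\end{align}
\end{lem}
\begin{proof}
Put $g=\nabla\Ih d_+|_K$, so that $\eps\le|g|\le C$. We first show that
\begin{equation}\label{g}
g\cdot\nu(x_K)\ge c_\eps,\qquad|g\cdot\bt_K|\ge c_\eps .
\end{equation}
As $K$ is non-obtuse, $-\nabla\phi_i\cdot\nabla\phi_j\ge0$ for $i\ne j$. Since $(D_i-D_j)(d_i-d_j)\ge(D_i-D_j)^2$,
\[
g\cdot\nabla\Ih d=\sum_{i<j}(-\nabla\phi_i\cdot\nabla\phi_j)(D_i-D_j)(d_i-d_j)\ge|g|^2 .
\]
As $\nabla\Ih d=\nu(x_K)+O(h)$, the first bound follows. If exactly one vertex $P_i$ has $d_i>0$, then $g=d_i\nabla\phi_i$. If two do, then $g=\nabla\Ih d-d_i\nabla\phi_i$, where $P_i$ is the third vertex. In both cases $|d_i|\ge\eps h$. Also $|\nabla\phi_i\cdot\bt_K|\ge c/h$, because the edge opposite $P_i$ is transversal to $\bt_K$. This proves \eqref{g}.

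On $K\cap\Omega_j$ we have $v=v^j$, where
\[
v^1=v_L-q\,\Ih d_++\theta q(d-\Ih d),\qquad v^0=v^1+qd
\]
are smooth on all of $K$. We have $\nabla^2d(x_K)=k\,\bt_K\otimes\bt_K$ with $|k|\ge c$. Hence, on $K$,
\begin{equation}\label{hess}
\nabla^2v^1=H+O\big(h(|\nabla q|+|\theta q_K|)\big),\qquad H=-\nabla q\otimes g-g\otimes\nabla q+\theta kq_K\,\bt_K\otimes\bt_K .
\end{equation}
Since $g^\perp\cdot Hg^\perp=\theta kq_K(g\cdot\nu(x_K))^2$, we get $|\theta q_K|\le C_\eps|H|$, and then $|\nabla q|\le C_\eps|H|$. For small $h$ the remainder in \eqref{hess} can be absorbed, so
\[
\inf_{\mathbf c\in\mathbb R^2}\|\nabla v^1-\mathbf c\|_{B_1}\ge c_\eps h^2(|\nabla q|+|\theta q_K|).
\]
Taking for $\mathbf c$ the mean of $\nabla w$ on $B_1$ gives \eqref{la}.

Next we apply the Poincar\'e inequality $\|z\|_K\le C_\eps(\|z\|_{B_j}+h\|\nabla z\|_K)$ to $z=\nabla(w^j-v^j)$ for $j=0,1$. Since $|v^j|_{2,K}\le C(h|\nabla q|+\|q\|_K)$, subtraction yields
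\[
\|\nabla(\psi-qd)\|_K\le C_\eps\big(\|\nabla(w-v)\|_K+h|w^0|_{2,K}+h|w^1|_{2,K}+h^2|\nabla q|+h\|q\|_K\big).
\]
Now $\nu\cdot\nabla(\psi-qd)=\Lambda-q+O(h|\nabla q|)$ and $\|q\|_K\le\|\Lambda-q\|_K+\|\nabla\psi\|_K$. Absorbing $C_\eps h\|\Lambda-q\|_K$ and using \eqref{la}, we obtain \eqref{lb}.

With $w=0$, \eqref{la} and \eqref{lb} bound $|q_K|+h|\nabla q|$ by $C_\eps h^{-1}\|\nabla v\|_K$. By \eqref{hess} and comparison with the mean of $\nabla v^1$ on $B_1$, the same bound holds for $\max_K|\nabla v^1|$. On the arc around $x_K$ we have $v=v^1$. The chain rule and \eqref{hess} therefore give
\[
\big|(v|_\Gamma)''+2(g\cdot\bt_K)(\bt_K\cdot\nabla q)\big|\le C_\eps h^{-1}\|\nabla v\|_K .
\]
Take a smooth $\zeta\ge0$ supported in this arc, with integral $1$ and $\|\zeta''\|_\Gamma\le C_\eps h^{-5/2}$. Multiplying by $\zeta$, integrating by parts twice and using \eqref{g} proves \eqref{lc}.
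\end{proof}

Lemma \ref{local} says nothing about elements that $\Gamma$ barely cuts. We avoid them by moving the arc slightly. For numbers or vectors $z_K$ attached to elements, put $[z]_\eps^2=h\sum_{K\in\G_\eps}|z_K|^2$.

\begin{lem}\label{chain}
Let $v\in\Sh$, $w\in\X$ and $\mathcal E^2=\|w-v\|_a^2+h^2N(w)^2$. For each $\eps\le\eps_0$ there is $\hat q\in H^1(\gamma)$ with
\begin{gather}
h\|\lambda-\hat q\|_\gamma^2+\kappa h^3\big(|\hat q|_{\theta,\gamma}^2+[\nabla q]_\eps^2\big)\le C_\eps\mathcal E^2,\label{c1}\\
\|\hat q'\|_\gamma\le C_\eps\big(h^{-2}\|v\|_\Gamma+h^{-1/2}\|\nabla v\|_{\Gamma_h}\big)+Ch[\nabla q]_\eps+C\eps[\nabla q]_{\eps_0}.\label{c2}
\end{gather}
\end{lem}
\begin{proof}
Call a vertex \emph{close} if $|d_i|<\eps h$. Let $\hat d$ be the piecewise linear function with value $0$ at close vertices and $d_i$ at the others. On the elements within distance $h$ of $\gamma$,
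\[
|\hat d-d|\le\eps h+Ch^2\le h/2,\qquad|\nabla\hat d-\nabla d|\le C(\eps+h)\le1/2,
\]
provided $\eps_0$ and $h_0$ are small. Let $x(s)$ parametrize $\gamma$ by arc length. For $|r|\le h$, the function $r\mapsto\hat d(x(s)+r\nu)$ has slope at least $1/2$ and changes sign. It thus has a unique zero $r(s)$, which is Lipschitz in $s$. Put $\hat x=x+r\nu$ and $\hat q=q\circ\hat x$.

By \eqref{gap}, each of these elements has at most one close vertex. The zero set of $\hat d$ in an element is therefore empty, a vertex, or a segment through its interior. The last case occurs only for $K\in\G_\eps$. Since $\hat x$ is injective, $\hat x(s)$ lies in the interior of some $K\in\G_\eps$ for all but finitely many $s$. Each $K$ is visited for a set of parameters of length at most $Ch$, and $1/2\le|\hat x'|\le C$. Consequently
\[
|\hat q|_{\theta,\gamma}\le C\big([\nabla q]_\eps+[\theta q_K]_\eps\big),
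\]
and summing \eqref{la} bounds the second term in \eqref{c1}.

Integration along normals gives $\|\lambda-\Lambda\circ\hat x\|_\gamma^2\le Ch\|w\|_\X^2$. The trace inequality on the segments gives
\[
h\|(\Lambda-q)\circ\hat x\|_\gamma^2\le C\sum_{K\in\G_\eps}\big(\|\Lambda-q\|_K^2+h^2\|\nabla\Lambda\|_K^2+h^4|\nabla q|^2\big).
\]
By \eqref{la} and \eqref{lb}, this is at most $C_\eps\mathcal E^2$. This proves \eqref{c1}.

Differentiating $\hat d(\hat x(s))=0$ shows that $|r'|\le C|\nabla\hat d-\nabla d|$. If $K\in\G_\eps$ has no close vertex, then $\hat d=\Ih d$ on $K$, and $|\hat x'-\bt_K|\le Ch$. If it has one, then $|\hat x'-\bt_K|\le C(\eps+h)$. In that case its other two vertices have $|d_i|\ge\eps_0h$ by \eqref{gap}, so $K\in\G_{\eps_0}$. Hence
\[
\|\hat q'\|_\gamma\le C[\bt_K\cdot\nabla q]_\eps+Ch[\nabla q]_\eps+C\eps[\nabla q]_{\eps_0},
\]
and \eqref{lc} gives \eqref{c2}.
\end{proof}

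\begin{thm}\label{two}
Let $V_h=\Sh$ and let $\gamma$ be a generic arc. For all $\kappa\ge1$, $h\le h_0$ and $w\in\X$,
\[
c\,h\,\mathcal K_\gamma(\lambda)^2-h^2N(w)^2\le\|w-R_hw\|_a^2\le C\big(h\,\mathcal K_\Gamma(\lambda)^2+h^2N(w)^2\big).
\]
\end{thm}
\begin{proof}
The upper bound follows from Lemma \ref{interp}. The lower bound is \eqref{c1} with $v=R_hw$ and $\eps=\eps_0$.
\end{proof}

We first apply this to smooth jumps. Let $\mathcal N$ be the space of constants if $\theta=0$, and $\mathcal N=\{0\}$ otherwise.

\begin{thm}\label{smooth}
Let $V_h=\Sh$ and $w=GF$. Suppose that $\|F\|+\|\lambda\|_{1,\Gamma}\le L$ and $\operatorname{dist}_{L^2(\gamma)}(\lambda,\mathcal N)\ge1/L$. There is $C_L$ such that, whenever $h\le1/C_L$ and $\kappa h\ge C_L$,
\begin{gather*}
C_L^{-1}\min\{\kappa h^3,h\}\le\|w-R_hw\|_a^2\le C_L\min\{\kappa h^3,h\},\\
\|\beta\nabla(w-R_hw)\|\ge C_L^{-1}\min\{\kappa h^{3/2},h^{-1/2}\}.
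\end{gather*}
\end{thm}
\begin{proof}
Choosing $q=\lambda$ or $q=0$ gives $\mathcal K_\Gamma(\lambda)\le CL\ell$. By the Poincar\'e inequality, $\operatorname{dist}(\lambda,\mathcal N)\le\|\lambda-q\|_\gamma+C|q|_{\theta,\gamma}$ for every $q$. Hence $\mathcal K_\gamma(\lambda)\ge c\ell/L$. We have $N(w)\le CL$ and $h\ell^2=\min\{\kappa h^3,h\}\ge C_Lh^2$, so Theorem \ref{two} gives the first claim for large $C_L$.

Put $e=w-R_hw$, and take $v$ from Lemma \ref{interp} with $q=\lambda$. Then
\[
\|e\|_a^2=a(e,w-v)\le CLh\|e\|_a+CLh^{3/2}\|\beta\nabla e\|.
\]
For large $C_L$ the first term is at most $\frac12\|e\|_a^2$, and the second claim follows.
\end{proof}

The worst case occurs when the jump oscillates on the length $\ell$.

\begin{thm}\label{sharp}
Let $V_h=\Sh$. There are $\kappa_0$ and $c_0\in(0,1]$ such that the following hold for $\kappa\ge\kappa_0$ and $h\le h_0$.
\begin{itemize}
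\item[(a)] Some $F\ne0$ satisfies $\|(G-G_h)F\|_a^2\ge ch\ell\|F\|^2$ and $\|(G-G_h)F\|\ge ch\ell\|F\|$.
\item[(b)] If $\kappa h^2\le c_0$, some $F\ne0$ satisfies $GF|_\Gamma=0$ and $\kappa\|G_hF\|_\Gamma\ge c\ell^{3/2}\|F\|$.
\end{itemize}
\end{thm}
\begin{proof}
Use the coordinates $(s,d)$ in a tubular neighborhood $\{|d|<r_0\}\subset\Omega$. Fix a smooth $\chi\not\equiv0$ supported in the interior of $\gamma$, and fix $\zeta\in C_c^\infty(-r_0,r_0)$ with $\zeta(0)=1$. For real $m\ge1$ put
\[
\Psi=m^{-1}\chi(s)\sin(ms),\qquad W=\Psi'(s)\,d\,\zeta(md),\qquad w=W/\beta,\qquad F=-\Delta W .
\]
Since $W|_\Gamma=0$, we have $w\in V$, $\beta\nabla w=\nabla W$ and $w=GF$. Moreover $\lambda=(1-\kappa^{-1})\Psi'$. The second derivatives of $W$ are $O(m)$ and are supported in a strip of width $O(1/m)$. Hence
\[
|\nabla w|\le C,\qquad\|F\|^2+N(w)^2\le Cm,\qquad\|\lambda\|_{1,\Gamma}\le Cm .
\]
The norm $\|\Psi'\|_\gamma$ is positive and continuous in $m$, with a positive limit, so it lies between two constants. For $\kappa\ge2$ and $z\in H^1(\gamma)$,
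\[
\tfrac12\|\Psi'\|_\gamma^2\le\int_\gamma\lambda\Psi'=\int_\gamma(\lambda-z)\Psi'-\int_\gamma z'\Psi .
\]
Thus there is $c_1>0$ with
\begin{equation}\label{freq}
c_1\le\|\lambda-z\|_\gamma+m^{-1}\|z'\|_\gamma\qquad\forall z\in H^1(\gamma).
\end{equation}

(a) Take $m=1/\ell$. Then $m^{-2}\le\kappa h^2$, and \eqref{freq} gives $\mathcal K_\gamma(\lambda)\ge c$. By Theorem \ref{two}, $\|w-R_hw\|_a^2\ge h(c-Ch/\ell)$. The ratio $h/\ell=\max\{h,\kappa^{-1/2}\}$ is small, so $\|w-R_hw\|_a^2\ge ch\ge ch\ell\|F\|^2$. The $L^2$ bound follows from $(F,w-R_hw)=\|w-R_hw\|_a^2$.

(b) Let $\vartheta\in(0,1)$, to be fixed below. Suppose that $\kappa\ge\vartheta^{-2}$, $\kappa h^2\le\vartheta^4$ and $h\le\vartheta$. Take $m=\vartheta/\ell$, so that $1/m\le\vartheta$ and $hm\le\vartheta^2$. For $v=R_hw$, Theorem \ref{two} gives
\[
\mathcal E^2\le C(h\ell^2m^2+h^2m)\le C\vartheta^2h .
\]
In particular, $\|\nabla v\|_{\Gamma_h}\le\|\nabla w\|_{\Gamma_h}+\mathcal E\le Ch^{1/2}$. From \eqref{c1}, used with $\eps$ and with the fixed value $\eps_0$,
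\[
\|\lambda-\hat q\|_\gamma\le C_\eps\vartheta,\qquad[\nabla q]_\eps\le C_\eps m,\qquad[\nabla q]_{\eps_0}\le Cm .
\]
We insert these bounds and \eqref{c2} into \eqref{freq} with $z=\hat q$:
\[
c_1\le C\eps+C_\eps\vartheta+C_\eps\frac{\|v\|_\Gamma}{h^2m}.
\]
Fix first $\eps$ and then $\vartheta$ so that each of the first two terms is at most $c_1/4$, and put $c_0=\vartheta^4$. Then
\[
\kappa\|v\|_\Gamma\ge c\ell^2m\ge c\ell^2m^{1/2}\|F\|\ge c\ell^{3/2}\|F\|.\qedhere
\]
\end{proof}

\subsection{The fully discrete problem}
Let $V_h$ again be either space. Put $\Delta t=T/M$, $t_n=n\Delta t$ and $I_n=(t_{n-1},t_n]$. Let $\pi^n$ denote the mean over $I_n$, and let $\partial z^n=(z^n-z^{n-1})/\Delta t$. We identify a sequence with the function equal to $z^n$ on $I_n$. As in \cite{ZZH}, the discrete state $Y=Y_h(u)$ is given by $Y^0=0$, $Y^n\in V_h$ and
\begin{equation}\label{dstate}
(\partial Y^n,v)+a(Y^n,v)=(\pi^nf,v)+\langle\pi^nu,v\rangle\qquad\forall v\in V_h .
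\end{equation}
For $\varphi\in L^2(Q)$, let $P_h[\varphi]$ equal $P^{n-1}\in V_h$ on $I_n$, where $P^M=0$ and
\begin{equation}\label{dadj}
-(\partial P^n,v)+a(P^{n-1},v)=(\pi^n\varphi,v)\qquad\forall v\in V_h .
\end{equation}
The linear map $S_hu=Y_h(u)-Y_h(0)$ from $L^2(\Sigma)$ to $L^2(Q)$ has the adjoint $\varphi\mapsto P_h[\varphi]|_\Sigma$. The discrete optimal control $U_h$ minimizes \eqref{cost} over $U_{ad}$ with $Y_h(u)$ in place of $y$. With $Y_h=Y_h(U_h)$ and $P_h=P_h[Y_h-y_d]$, it is characterized by
\begin{equation}\label{dvi}
\int_0^T\langle\alpha U_h+P_h,u-U_h\rangle\,dt\ge0\qquad\forall u\in U_{ad}.
\end{equation}

Testing \eqref{dadj} with $P^{n-1}-P^n$ gives $\|\partial P\|_Q\le\|\varphi\|_Q$. Also $P^{n-1}=G_h(\pi^n\varphi+\partial P^n)$. Lemma \ref{reg} and Theorem \ref{upper} therefore imply
\begin{equation}\label{stab}
\begin{gathered}
\beta^+\|G_hF\|_\Gamma\le C(1+\sigma)\|F\|,\qquad\|P_h[\varphi]\|_Q\le C\|\varphi\|_Q,\\
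\beta^+\|S_h\|\le C(1+\sigma),\qquad\|S_h\|^2\le C/\beta^+\le C\alpha .
\end{gathered}
\end{equation}

The next lemma uses the solution operator form of the error equation \cite{Thomee} and the separation of time and space errors \cite{MV}. By time reversal it also applies to \eqref{dadj}.

\begin{lem}\label{para}
Let $y\in H^1(0,T;L^2(\Omega))$ solve \eqref{state}, and let $Y=Y_h(u)$.
\begin{itemize}
\item[(a)] We have $\|y-Y\|_Q\le2\Delta t\|y_t\|_Q+\|y-R_hy\|_Q$.
\item[(b)] If $u=0$ and $Ay\in H^1(0,T;L^2(\Omega))$, then
\[
\beta^+\|Y-R_hy\|_\Sigma\le C(1+\sigma)(\Delta t+\delta)\|Ay_t\|_Q .
\]
\item[(c)] Fix $\eta\in C_c^\infty(0,T)$ with $\int_0^T\eta^2=1$. If $y=\eta\,GF$, then
\[
\|F\|\,\|y-Y\|_Q\ge c\|(G-G_h)F\|_a^2-C\Delta t\|F\|^2 .
\]
\end{itemize}
\end{lem}
\begin{proof}
Put $e^n=y(t_n)-Y^n$. Averaging the weak form of \eqref{state} over $I_n$ and subtracting \eqref{dstate} gives $(\partial e^n,v)+a(R_h\pi^ny-Y^n,v)=0$ for $v\in V_h$. Equivalently,
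\begin{equation}\label{err}
G_h\partial e^n+e^n=\rho^n:=y(t_n)-R_h\pi^ny,\qquad e^0=0 .
\end{equation}
The operator $G_h$ is symmetric and nonnegative on $L^2(\Omega)$, so $\sum_n(G_h\partial e^n,e^n)\ge0$. Testing with $e^n$ gives $\|e\|_Q\le\|\rho\|_Q$, and (a) follows. The same bound holds for any equation of this form, also with $G$ in place of $G_h$.

(b) Let $z^n$ solve \eqref{dstate} with $V$ in place of $V_h$. Then $Az^n\in L^2(\Omega)$, and $e_1^n=A(y(t_n)-z^n)$ satisfies $G\partial e_1^n+e_1^n=A(y(t_n)-\pi^ny)$. So $\|e_1\|_Q\le\Delta t\|Ay_t\|_Q$, which implies
\[
\|A(z-y)\|_Q\le2\Delta t\|Ay_t\|_Q,\qquad\|A\partial z\|_Q\le3\|Ay_t\|_Q .
\]
The difference $e_2=z-Y$ satisfies $G_h\partial e_2^n+e_2^n=(I-R_h)z^n$. This also holds for $n=0$ if we set $\partial e_2^0=0$. Taking differences gives an equation of the form \eqref{err} for $\partial e_2$. By \eqref{u1},
\[
\|\partial e_2\|_Q\le\|(I-R_h)\partial z\|_Q\le C\delta\|Ay_t\|_Q .
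\]
Since $Y-R_hy=G_h\big(A(z-y)+\partial e_2\big)$, the first bound in \eqref{stab} proves (b).

(c) Put $\eta_n=\eta(t_n)$ and $\eta_{M+1}=0$. Test \eqref{err} with $\Delta t\,\eta_nF$ and sum by parts:
\[
\sum_n\Delta t\,\eta_n(\rho^n,F)=\sum_n\Delta t\Big(e^n,\eta_nF-\frac{\eta_{n+1}-\eta_n}{\Delta t}G_hF\Big)\le C\|e\|_Q\|F\|.
\]
We have $(\rho^n,F)=\eta_n\|(G-G_h)F\|_a^2+O(\Delta t\|F\|^2)$, so the left side equals $\|(G-G_h)F\|_a^2+O(\Delta t\|F\|^2)$. Finally, $\|e\|_Q\le\|y-Y\|_Q+C\Delta t\|F\|$.
\end{proof}

\section{Error Analysis of the Control Problem}
\begin{thm}\label{main}
Assume \eqref{data} and $\alpha\beta^+\ge\alpha_0$. Let $V_h$ be $\Sh$ or $\Sh^*$, with $\delta$ and $\varrho$ as in \eqref{rates}. For all $\kappa\ge1$, $h\le h_0$ and $\Delta t$,
\begin{align}
\alpha\beta^+\|\bar u-U_h\|_\Sigma&\le C(\Delta t+\delta+\beta^+\varrho)\D,\label{m1}\\
\|\bar y-Y_h\|_Q+\|\bar p-P_h\|_Q&\le C(\Delta t+\delta+\varrho)\D .\label{m2}
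\end{align}
For $\Sh$, the right side of \eqref{m2} is at most $C(\Delta t+h\ell+\kappa^{-1/4}h^{3/2})\D$. If $\beta^+=\kappa\le h^{-2}$, then
\[
\alpha\kappa\|\bar u-U_h\|_\Sigma\le\begin{cases}C(\Delta t+\kappa^{3/4}h^{3/2})\D,&V_h=\Sh,\\C(\Delta t+\kappa^{1/2}h^{3/2})\D,&V_h=\Sh^*.\end{cases}
\]
\end{thm}
\begin{proof}
We have $\bar y=G(f-\bar y_t)+G_\Gamma\bar u$ and $\sigma/\beta^+\le\delta+\varrho$. Lemma \ref{para}(a), Theorem \ref{upper} and Lemma \ref{regopt} give
\begin{equation}\label{s1}
\|\bar y-Y_h(\bar u)\|_Q\le C(\Delta t+\delta+\varrho)\D .
\end{equation}
Put $\widetilde P=P_h[\bar y-y_d]$. The same results and Lemma \ref{para}(b) give
\begin{equation}\label{s2}
\|\bar p-\widetilde P\|_Q\le C(\Delta t+\delta)\D,\qquad\beta^+\|\bar p-\widetilde P\|_\Sigma\le C\big(\sigma+(1+\sigma)(\Delta t+\delta)\big)\D .
\end{equation}
Add \eqref{dvi} with $u=\bar u$ to the variational inequality for $\bar u$ tested with $U_h$. Since $P_h=\widetilde P+P_h[Y_h(\bar u)-\bar y]-P_h[S_h(\bar u-U_h)]$, we find
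\begin{align*}
\alpha\|\bar u-U_h\|_\Sigma^2&\le\int_0^T\langle P_h-\bar p,\bar u-U_h\rangle\,dt\\
&\le\big(\|\widetilde P-\bar p\|_\Sigma+\|S_h\|\,\|Y_h(\bar u)-\bar y\|_Q\big)\|\bar u-U_h\|_\Sigma-\|S_h(\bar u-U_h)\|_Q^2 .
\end{align*}
By \eqref{stab}, \eqref{s1} and \eqref{s2},
\[
\alpha\beta^+\|\bar u-U_h\|_\Sigma\le C\big(\sigma+(1+\sigma)(\Delta t+\delta+\varrho)\big)\D\le C(\Delta t+\sigma)\D ,
\]
because $\delta+\varrho\le\sigma$ and $\Delta t+\delta+\varrho\le C$. This is \eqref{m1}.

Using $\alpha\beta^+\ge\alpha_0$ and $\sigma^2\le C\beta^+\delta$, we next obtain
\[
\|S_h(\bar u-U_h)\|_Q\le C\frac{(1+\sigma)(\Delta t+\sigma)}{\beta^+}\D\le C(\Delta t+\delta+\varrho)\D .
\]
With \eqref{s1}, this bounds $\bar y-Y_h$. The bound for $\bar p-P_h$ follows from \eqref{s2} and $\|\widetilde P-P_h\|_Q\le C\|\bar y-Y_h\|_Q$. The remaining statements follow by inserting \eqref{rates}.
\end{proof}

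\begin{thm}\label{mainlow}
Let $V_h=\Sh$, $\alpha\beta^+\ge\alpha_0$ and $\Delta t\le h^2$. There are positive constants $\kappa_0$, $c_0$ and $h_0$ such that the following hold for $\kappa\ge\kappa_0$ and $h\le h_0$.
\begin{itemize}
\item[(a)] There are data with $\D=1$ for which $\|\bar y-Y_h\|_Q\ge c\min\{\kappa^{1/2}h^2,h\}$.
\item[(b)] If $U_{ad}=L^2(\Sigma)$ and $\beta^+=\kappa\le c_0h^{-2}$, there are data with $\D=1$ for which
\[
\alpha\kappa\|\bar u-U_h\|_\Sigma\ge c\,\kappa^{3/4}h^{3/2}.
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $\eta$ be as in Lemma \ref{para}(c). In both parts the data are linear in a function $F$ and satisfy $0<\D\le C\|F\|$. We scale $F$ so that $\D=1$, and then $\|F\|\ge c$.

(a) Take $F$ from Theorem \ref{sharp}(a), and put $f=\eta_tGF+\eta F$ and $y_d=\eta\,GF$. Then $\bar u=0$ and $\bar y=y_d$. Inequality \eqref{dvi} with $u=0$ gives $\alpha\|U_h\|_\Sigma\le\|S_h\|\,\|Y_h-\bar y\|_Q$. By \eqref{stab},
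\[
\|\bar y-Y_h(0)\|_Q\le(1+\|S_h\|^2/\alpha)\|\bar y-Y_h\|_Q\le C\|\bar y-Y_h\|_Q .
\]
By Lemma \ref{para}(c), the left side is at least $(ch\ell-Ch^2)\|F\|$. The claim follows because $h/\ell=\max\{h,\kappa^{-1/2}\}$ is small.

(b) Take $F$ from Theorem \ref{sharp}(b), and put $f=0$ and $y_d=\eta_tGF-\eta F$. Since $GF$ vanishes on $\Gamma$, the triple $\bar u=0$, $\bar y=0$, $\bar p=\eta\,GF$ solves the optimality system. Without constraints, \eqref{dvi} says that $\alpha U_h+P_h[S_hU_h]=-\widetilde P$ on $\Sigma$, where $\widetilde P=P_h[-y_d]$. Hence
\[
\|\widetilde P\|_\Sigma\le(\alpha+\|S_h\|^2)\|U_h\|_\Sigma\le C\alpha\|U_h\|_\Sigma .
\]
Here $\sigma\le C$ and $\Delta t\le\delta=h\ell$. Lemma \ref{para}(b) therefore gives
\[
\kappa\|\widetilde P\|_\Sigma\ge\kappa\|G_hF\|_\Gamma-Ch\ell\|F\|\ge(c\ell^{3/2}-Ch\ell)\|F\|.
\]
As $h\ell\le h^{1/2}\ell^{3/2}$, the claim holds for small $h_0$.
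\end{proof}

\begin{rem}
For $\Sh$ and $\kappa\ge h^{-2/3}$ we have $\varrho\le h\ell$. In this range, with $\Delta t\le h^2$, the worst-case state error thus has the exact order $h\ell$. Under the hypotheses of Theorem \ref{mainlow}(b), the worst-case scaled control error has the exact order $\ell^{3/2}$.

In particular, let $\beta^+=\kappa=c_0h^{-2}$, $\alpha=\alpha_0/\kappa$ and $\Delta t\le h^2$, without control constraints. The optimal controls for data with $\D=1$ are then uniformly bounded. With $\Sh$, the worst-case value of $\|\bar u-U_h\|_\Sigma$ stays above a positive constant as $h\to0$. With $\Sh^*$ it is $O(h^{1/2})$.
\end{rem}

\section{Examples}
We report no new computations. In both examples $\Omega=(-1,1)^2$ and $\Gamma$ is the circle $|x|=1/2$.

\medskip\noindent\textbf{Example 1.} This is Example 1 of \cite{ZZH}. Its exact state is radial, and $\lambda$ is a nonzero constant on $\Gamma$ at each time. The following state errors are rounded from Tables 1--4 of that paper.
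\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{$\Omega_1=\Omega^-$, $\theta=0$}&\multicolumn{2}{c}{$\Omega_1=\Omega^+$, $\theta=-1$}\\
$1/h$&$\kappa=10$&$\kappa=1000$&$\kappa=10$&$\kappa=1000$\\\hline
8&4.58E-02&4.56E-02&2.07E-02&1.33E-01\\
16&1.15E-02&1.15E-02&4.98E-03&3.96E-02\\
32&2.84E-03&2.83E-03&1.25E-03&8.61E-03\\
64&7.16E-04&7.15E-04&2.97E-04&1.54E-03
\end{tabular}
\end{center}
For $\theta=0$, a constant jump has $\mathcal K_\Gamma(\lambda)=0$, so Theorem \ref{two} gives a projection error bound that does not grow with $\kappa$. For $\theta=-1$, the same jump has $\mathcal K_\gamma(\lambda)\ge c\ell$. The squared energy error then contains a term of order $\min\{\kappa h^3,h\}$, which is large on coarse meshes and eventually decays faster than $h^2$. This agrees with the last column and its observed orders $1.75$, $2.20$ and $2.48$. The comparison is only qualitative, since the table lists space--time $L^2$ errors for inhomogeneous data.

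\medskip\noindent\textbf{Example 2.} The good behavior for $\theta=0$ relies on the jump being constant. Let
\[
W=x_1\big(x_1^2+x_2^2-\tfrac14\big)(1-x_1^2)(1-x_2^2),\qquad w=W/\beta .
\]
Then $w=GF$ with the polynomial source $F=-\Delta W$, which depends on neither $\kappa$ nor $h$. The jump $\lambda=\pm(1-\kappa^{-1})x_1(\frac34+x_1^2x_2^2)$ is constant on no arc when $\kappa\ge2$. Theorem \ref{smooth} therefore applies for either choice of $\Omega_1$ and all three values of $\theta$. For $\kappa\ge h^{-2}$, the SGFEM energy error has the exact order $h^{1/2}$, and its flux error is at least $ch^{-1/2}$. The exact flux is $\nabla W$. With $\Sh^*$ the energy error is $O(h)$ for every $\kappa$.

\section{Conclusion}
On uniform meshes in the plane, the linear SGFEM resolves the normal derivative jump only on the length $\ell=\min\{1,\sqrt\kappa\,h\}$. This length determines the worst-case elliptic error and, in the ranges given in Section 4, the worst-case errors of the optimal state and control. The enrichment \eqref{mod} removes the dependence on $\kappa$ from the elliptic energy and $L^2$ bounds. We have not determined the conditioning of that basis, the exact order of the control error for $\kappa>c_0h^{-2}$, or whether the term $\varrho$ in \eqref{m2} is needed.

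\end{document}
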